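# Maximum-norm growth of fixed-point iterations with symmetric, tridiagonal near Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\widetilde T_n$ be a real nonsingular tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(\widetilde b,b,\dots,b,\widetilde b)$. We determine the order of the largest amplification, in the maximum norm, that a perturbation can undergo in $k$ steps of the iteration $u\mapsto h^2\widetilde T_n^{-1}f(u)$ with $f$ Lipschitz. The worst case is the $k$-th power of the Euclidean contraction factor times a growth factor of at most $C(k\log(k+1))^{1/6}$, where $C$ is independent of $n$, $b$ and $\widetilde b$. For every $|b|>2$ this order is attained, with $n$ and $\widetilde b$ depending on $k$.

When $b$ and $\widetilde b$ are fixed, the growth factor is bounded in $n$ and $k$, with one exception: $|b|>2$ and $\widetilde b=\operatorname{sgn}(b)\big(1-\sqrt{|b|(|b|-2)}\big)$. At this corner value its supremum over $n$ has exact order $\log(k+1)$.

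## 1 Introduction

Near Toeplitz matrices arise when a constant-coefficient differential operator is discretized together with its boundary conditions. For example, central differences with step $h$ for
$$-u''+qu=f(u),\qquad x\in(0,L),$$
with the same Robin condition at both ends, lead to a system $\widetilde T_nu=h^2f(u)$, where
$$\widetilde T_n=\begin{bmatrix}\widetilde b&-1&&&\\-1&b&\ddots&&\\&\ddots&\ddots&\ddots&\\&&\ddots&b&-1\\&&&-1&\widetilde b\end{bmatrix},\qquad n\ge3. \tag{1.1}$$
Here $b=2+qh^2$, the boundary condition determines $\widetilde b$, and $f$ acts entrywise. One way to solve the system is to iterate $\Phi(u)=h^2\widetilde T_n^{-1}f(u)$. If $f$ has Lipschitz constant $L_c$ and $\varrho_p=h^2L_c\|\widetilde T_n^{-1}\|_p$, then
$$\|\Phi^k(u)-\Phi^k(u')\|_\infty\le\min\{\varrho_\infty^k,\ \sqrt n\,\varrho_2^k\}\,\|u-u'\|_\infty. \tag{1.2}$$
The first bound loses an exponential factor whenever $\varrho_\infty>\varrho_2$. The second deteriorates as the mesh is refined.

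Explicit inverses of such matrices can be found in [7, 12]. Kurmanbek, Erlangga and Amanbek bounded $\|\widetilde T_n^{-1}\|_\infty$, and hence $\varrho_\infty$, for $|b|>2$ in [8] and for $|b|=2$ in [9]. For general band matrices, the decay estimates of [6] compare $\varrho_\infty$ with $\varrho_2$, with constants that depend on the condition number.

In this paper we ask for the best constant in (1.2). As Section 5 shows, it equals $\Lambda_k\varrho_2^k$, with the *growth factor*
$$\Lambda_k=\Lambda_k(\widetilde T_n)=\|\widetilde T_n^{-1}\|_2^{-k}\max_{D_1,\dots,D_k}\big\|\widetilde T_n^{-1}D_k\cdots\widetilde T_n^{-1}D_1\big\|_\infty. \tag{1.3}$$
The maximum is over diagonal matrices with entries in $[-1,1]$. Throughout, $b$ and $\widetilde b$ are real and $\widetilde T_n$ is nonsingular. We prove the following.

1. $\Lambda_k\le C(k\log(k+1))^{1/6}$ with an absolute constant $C$. Moreover, $\Lambda_k\le C$ if $|b|\le2$ or $\widetilde T_n$ is definite (Theorem 3.5).
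2. For each $|b|>2$, the order $(k\log(k+1))^{1/6}$ is attained for suitable $n$ and $\widetilde b$ depending on $k$ (Theorem 3.6).
3. For fixed $|b|>2$ and fixed $\widetilde b$, the factor $\Lambda_k$ is bounded in $n$ and $k$ unless $\widetilde b$ equals
$$\widetilde b_*=\operatorname{sgn}(b)\Big(1-\sqrt{|b|(|b|-2)}\Big). \tag{1.4}$$
At this value, $\sup_n\Lambda_k\asymp\log(k+1)$ (Theorems 4.1 and 4.2).

The growth comes from a resonance. For $b>2$ and $\widetilde b$ near $\widetilde b_*$, two eigenvectors concentrated at the corners have eigenvalues near $-(b-2)$, and an eigenvector spread over all indices has its eigenvalue near $b-2$. If the moduli agree, the diagonal factors can move a fixed share of the Euclidean norm from the corners to the extended eigenvector. This takes about $n^3/\log n$ steps and multiplies the $1$-norm by about $\sqrt n$.

Growth and boundedness questions for a single operator have been studied for difference schemes [14], Schrödinger semigroups [5], and Toeplitz operators with boundary perturbations [4]. Resonance and fractional growth rates also occur for switched systems of fixed dimension [3, 11, 15]. The normalized products in (1.3) are bounded in each fixed dimension, so the issue here is uniformity in $n$. We know of no earlier treatment of it. Two classical ideas enter the proofs: Carlson's splitting of a sum into a near and a far part [2], and Nash's argument for decay of the Euclidean norm [10].

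Section 2 collects basic estimates. Section 3 treats arbitrary corners, and Section 4 treats fixed corners. Section 5 returns to the iteration. Two technical proofs are given in the appendices.

## 2 Preliminary results

If $J=\operatorname{diag}((-1)^i)$, then $-J\widetilde T_nJ$ has the form (1.1) with parameters $(-b,-\widetilde b)$, and it has the same $\Lambda_k$. All proofs therefore assume $b\ge0$. We write $\|\cdot\|=\|\cdot\|_2$ and
$$T=\widetilde T_n,\qquad \nu=b-2,\qquad \kappa=b-1-\widetilde b,\qquad d=\|T^{-1}\|^{-1},\qquad B=dT^{-1}.$$
The letters $C,c$ denote positive constants, which are absolute unless stated otherwise.

A *trajectory* is a sequence $x^{j+1}=BD_{j+1}x^j$ with $D_j$ as in (1.3). Equivalently, $|Tx^{j+1}|\le d|x^j|$ entrywise. Transposing (1.3) gives
$$\Lambda_k=\max\|x^k\|_1/\|x^0\|_1,$$
where the maximum is over trajectories. In upper bounds we always take $\|x^0\|_1=1$. Since $B$ is symmetric with $\|B\|=1$, the norms $\|x^j\|$ do not increase, and $1\le\Lambda_k\le\sqrt n$. Also, $\Lambda_{k+1}\le\Lambda_1\Lambda_k$.

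With $(\nabla x)_i=x_{i+1}-x_i$ for $1\le i<n$, we have
$$\langle Tx,x\rangle=\nu\|x\|^2+\|\nabla x\|^2-\kappa(x_1^2+x_n^2). \tag{2.1}$$
Let $\lambda_1<\dots<\lambda_n$ be the eigenvalues of $T$. The first eigenvector is positive, and the eigenvectors are alternately symmetric and skew-symmetric under $i\mapsto n+1-i$; see [1]. Cauchy interlacing with the central Toeplitz block gives
$$b-2\cos\frac{m\pi}{n-1}\le\lambda_{m+2}\le b-2\cos\frac{(m+2)\pi}{n-1},\qquad 1\le m\le n-4. \tag{2.2}$$

Define a length scale by $\ell=n$ if $\nu\le n^{-2}$, and $\ell=\max\{1,\nu^{-1/2}\}$ otherwise.

**Lemma 2.1 (Smoothing).** *Every trajectory satisfies $\|x^j\|^2\le C/\ell$ and $\|x^j\|_\infty\le C/\ell$ for $j\ge1$. In particular, $\Lambda_k\le C\sqrt{n/\ell}$.*

Appendix A contains the proof. We call $T$ *long* if $n\ge100\ell$. If $T$ is not long, and in particular if $b\le2$, the lemma gives $\Lambda_k\le C$.

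For $b>2$, let $r\in(0,1)$ solve $r+r^{-1}=b$. For a long matrix,
$$\nu\ge\ell^{-2},\qquad r\le e^{-1/(2\ell)},\qquad \nu<\lambda_3,\qquad d\le\lambda_3\le\nu+100n^{-2}\le2\nu. \tag{2.3}$$
The second inequality follows from $\nu=4\sinh^2(\tfrac12\log r)$, and the bounds on $\lambda_3$ follow from (2.2).

Put $|T|=(T^2)^{1/2}$ and $\mathcal E(x)=\langle(|T|-dI)x,x\rangle\ge0$.

**Lemma 2.2 (Dissipation).** *Every trajectory satisfies $\sum_{j>m}\mathcal E(x^j)\le\frac d2\|x^m\|^2$.*

*Proof.* Since $T^2-d^2I\ge2d(|T|-dI)$,
$$\|x^j\|^2-\|x^{j+1}\|^2\ge d^{-2}\|Tx^{j+1}\|^2-\|x^{j+1}\|^2\ge\tfrac2d\,\mathcal E(x^{j+1}).$$
Now sum over $j\ge m$. ∎

**Lemma 2.3.** *We always have $\Lambda_1\le C$. If $T$ is long and $d<\nu$, then $\Lambda_k\le C/(1-d/\nu)$ for all $k$.*

*Proof.* We may assume that $T$ is long. Write $x^{j+1}=y+z$, where $z_1=z_n=0$ and $(Ty)_i=0$ for $1<i<n$. Diagonal dominance of the central block gives $\|z\|_1\le(d/\nu)\|x^j\|_1$. By the maximum principle, $|y_i|\le\|x^{j+1}\|_\infty(r^{i-1}+r^{n-i})$, so $\|y\|_1\le C$ by Lemma 2.1 and (2.3). Hence $\|x^{j+1}\|_1\le(d/\nu)\|x^j\|_1+C$, which gives both claims. ∎

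**Lemma 2.4.** *Fix $b>2$, and let $\tau=b-\widetilde b$ range over a compact subset of $(1,\infty)$. As $n\to\infty$,*
$$\lambda_1,\lambda_2=b-\tau-\tau^{-1}+O(\tau^{-n}).$$
*The limit has positive derivative in $\widetilde b$, and equals $-\nu$ exactly when $\widetilde b=\widetilde b_*$.*

*Proof.* The vectors $(\tau^{1-i}\pm\tau^{i-n})_i$ satisfy the eigenvalue equation for $b-\tau-\tau^{-1}$, apart from errors $O(\tau^{-n})$ in the first and last rows. So one symmetric and one skew-symmetric eigenvector have eigenvalues this close to it. For large $n$ these eigenvalues lie below $\nu<\lambda_3$, so they are $\lambda_1$ and $\lambda_2$. Finally, $\tau+\tau^{-1}=2b-2$ means that $\tau=b-1+\sqrt{b(b-2)}$. ∎

## 3 Bounds for the growth factor: arbitrary corners

### 3.1 Upper bound

We first dispose of the matrices with no resonance. The next lemma is proved in Appendix B.

**Lemma 3.1.** *If $T$ has at most one negative eigenvalue, then $\Lambda_k\le C$ for all $k$.*

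In Lemmas 3.2–3.4, $T$ is long and $\lambda_2<0$. Define $0<s<t<r$ by $s+s^{-1}=b-\lambda_1$ and $t+t^{-1}=b-\lambda_2$. The eigenvectors for the two negative eigenvalues are
$$v'_i=\frac{s^{i-1}+s^{n-i}}{1+s^{n-1}},\qquad v_i=\frac{t^{i-1}-t^{n-i}}{1-t^{n-1}}. \tag{3.1}$$
The first row of $Tv=\lambda_2v$ reads $1+\kappa=(t^{-1}-t^n)/(1-t^{n-1})\ge t^{-1}$. By (2.3),
$$\kappa\ge1/(2\ell). \tag{3.2}$$

Let $A_R$ be the principal submatrix of $T$ on $I_R=\{R+1,\dots,n-R\}$. Its smallest eigenvalue is $\nu+\mu_R$, where
$$\mu_R=4\sin^2\frac{\pi}{2(n+1-2R)}.$$
Set $R_0=\lceil2\ell\rceil+1\le4\ell$.

**Lemma 3.2.** *We have $d\le\lambda_3\le\nu+\mu_{R_0}\le\nu+\mu_1+C\ell/n^3$.*

*Proof.* Let $\phi_i=\max\{R_0-i,0\}$. By (2.1) and (3.2),
$$\langle(T-\nu I)\phi,\phi\rangle=(R_0-1)-\kappa(R_0-1)^2\le0.$$
Take $\phi$, its mirror image, and the lowest eigenvector of $A_{R_0}$ extended by zero. Their supports are disjoint and not adjacent. The Rayleigh quotient of $T$ is therefore at most $\nu+\mu_{R_0}$ on their span, and the min–max principle bounds $\lambda_3$. The last inequality follows from the mean value theorem. ∎

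The following estimate is used in both the upper and the lower bound.

**Lemma 3.3 (Entries near a corner).** *Write $x\in\mathbb R^n$ as $x=y+z$, with $y\in\operatorname{span}\{v',v\}$ and $z_1=z_n=0$. Then*
$$|y_i|\le\|x\|_\infty(t^{i-1}+t^{n-i}),\qquad \|\nabla z\|^2\le\mathcal E(x)+(d-\nu)\|z\|^2. \tag{3.3}$$
*Moreover, for $R_0\le R\le n/4$,*
$$x_R^2+x_{n+1-R}^2\le C\Big[R\,\mathcal E(x)+\frac{R^2}{n^3}\big(\|x\|^2+\ell\|x\|_\infty^2\big)+t^{2(R-1)}\|x\|_\infty^2\Big]. \tag{3.4}$$

*Proof.* We have $y=\frac12(x_1+x_n)v'+\frac12(x_1-x_n)v$, so (3.1) gives the bound on $y$. In particular, $\|z\|^2\le C(\|x\|^2+\ell\|x\|_\infty^2)$.

The vectors $x$ and $z$ have the same components along all eigenvectors with positive eigenvalue, and $T-dI$ is negative on the other two. Hence $\langle(T-dI)z,z\rangle\le\mathcal E(x)$. By (2.1), this is the second part of (3.3).

Next write $z=\alpha\phi+z'$, where $\phi_i=\sqrt{2/(n-1)}\,\sin\frac{(i-1)\pi}{n-1}$ and $z'\perp\phi$. The second eigenvalue of $A_1-\nu I$ is at least $2\mu_1$. Thus (3.3) and Lemma 3.2 give
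$$\tfrac12\|\nabla z'\|^2\le\|\nabla z\|^2-\mu_1\|z\|^2\le\mathcal E(x)+C\ell n^{-3}\|z\|^2.$$
We also have $(z'_R)^2\le R\|\nabla z'\|^2$ and $\alpha^2\phi_R^2\le CR^2n^{-3}\|z\|^2$. Since $\ell\le R$, these estimates bound $x_R^2$ as in (3.4). The other end is symmetric. ∎

For a trajectory and a given $R$, put $\Gamma_j=|x^j_R|+|x^j_{n+1-R}|$. For $i\in I_R$ we have
$$b|x_i^{j+1}|-|x_{i-1}^{j+1}|-|x_{i+1}^{j+1}|\le d|x_i^j|.$$
Multiplying by a symmetric weight $\psi\ge0$ and summing over $I_R$ yields
$$\langle A_R\psi,|x^{j+1}|\rangle\le d\,\langle\psi,|x^j|\rangle+\psi_{R+1}\Gamma_{j+1}. \tag{3.5}$$

**Lemma 3.4.** *Let $R_0\le R\le n/4$, $X>0$ and $H=\ell\sqrt k$. Every trajectory satisfies*
$$\|x^k\|_1\le\sqrt{2(R+X)}\,\|x^k\|+\frac{C}{\min\{X,H\}}\Big(H+\frac1\nu\sum_{j=1}^k\Gamma_j\Big).$$

*Proof.* Let $\delta_i$ be the distance from $i$ to the complement of $I_R$. We choose the weight according to the size of $k$.

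If $k\le\nu n^2$, take $\psi_i=\min\{\delta_i,H\}$. Concavity gives $A_R\psi\ge\nu\psi$, and (2.3) gives $(d/\nu)^j\le C$ for $j\le k$.

If $k>\nu n^2$, then $n<H$. Take $\psi_i=\sin(\vartheta\delta_i)/\sin\vartheta$ with $\vartheta=\pi/(n+1-2R)$. Then $A_R\psi=(\nu+\mu_R)\psi$, and $\nu+\mu_R\ge d$ by Lemma 3.2.

In both cases $\psi_{R+1}=1$ and $\frac2\pi\min\{\delta_i,H\}\le\psi_i\le H$. Iterating (3.5) gives
$$\sum_{i\in I_R}\min\{\delta_i,H\}\,|x_i^k|\le C\Big(H+\frac1\nu\sum_{j=1}^k\Gamma_j\Big).$$
This controls the indices with $\delta_i\ge X$. At most $2(R+X)$ indices remain, and for them we use the Cauchy–Schwarz inequality. ∎

**Theorem 3.5 (Upper bound).** *There is an absolute constant $C$ such that every nonsingular matrix (1.1) satisfies*
$$\Lambda_k\le C\,(k\log(k+1))^{1/6},\qquad k\ge1.$$
*If $|b|\le2$ or the matrix is definite, then $\Lambda_k\le C$.*

*Proof.* Lemmas 2.1 and 3.1 give the second statement. They also let us assume that $T$ is long and $\lambda_2<0$. Put $K=k\log(k+1)$ and
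$$R=R_0+\lceil\ell\log(k+1)\rceil. \tag{3.6}$$
Then $t^{2(R-1)}\le r^{2(R-1)}\le1/k$ and $R\le C\ell\log(k+1)\le C\ell K^{1/3}$.

If $n\le\max\{4R,\ell K^{1/3}\}$, Lemma 2.1 gives the result. Otherwise, sum (3.4) over $2\le j\le k$ using Lemmas 2.1 and 2.2, and bound $\Gamma_1$ by Lemma 2.1. With (2.3), this gives
$$\sum_{j=1}^k\Gamma_j^2\le C\Big(\frac{R\nu}{\ell}+\frac{kR^2}{n^3\ell}+\frac1{\ell^2}\Big)\le C\nu\log(k+1).$$
Hence $\nu^{-1}\sum_{j\le k}\Gamma_j\le C\sqrt{K/\nu}\le C\ell\sqrt K$. Lemma 3.4 with $X=\ell K^{1/3}\le CH$ now yields
$$\|x^k\|_1\le C\sqrt{X/\ell}+C\ell\sqrt K/X\le CK^{1/6}.\qquad∎$$

*Remark.* It matters that only the corner entries are perturbed. Let $n\ge5$ and $\epsilon=n^{-1/2}$, and replace the diagonal of (1.1) by $(\epsilon,1+\epsilon^{-1},2,\dots,2,1+\epsilon^{-1},\epsilon)$. The kernel is then spanned by $p=(1,\epsilon,\dots,\epsilon,1)^T$. After adding $\delta I$ and letting $\delta\downarrow0$, we get $\Lambda_1\to\|p\|_1\|p\|_\infty/\|p\|^2\ge\sqrt n/3$.

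### 3.2 Lower bound

**Theorem 3.6 (Sharpness).** *For each $|b|>2$ there is $c(b)>0$ with the following property. For every $k\ge1$ there are $n$ and $\widetilde b$ such that $\widetilde T_n$ is nonsingular and*
$$\Lambda_k\ge c(b)\,(k\log(k+1))^{1/6}.$$

*Proof.* Constants may now depend on $b$. Since $\Lambda_k\ge1$ and $\Lambda_{k+1}\le C\Lambda_k$, it suffices to treat $k=2m$ with $m$ large.

*Choice of the matrix.* Let $n=\lceil(m\log m)^{1/3}\rceil$. By Lemma 2.4, (2.3) and the intermediate value theorem, there is $\widetilde b=\widetilde b_*+O(n^{-2})$ for which $-\lambda_2=\lambda_3=d$. Then $t\to1/(b-\widetilde b_*)$ as $m\to\infty$. The vector $v$ in (3.1) satisfies $Bv=-v$ and $\|v\|_1\le C$.

Write $\lambda_3=b-2\cos\theta$. The third eigenvector is $w_i=\cos\big(\theta(i-\frac{n+1}2)\big)$. It satisfies $Bw=w$, $w\perp v$ and $\|w\|_\infty\le1$. Lemma 3.2 gives $0<\theta\le\pi/(n+1-2R_0)$.

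Let $R$ be the least integer with $t^{2R}\le(\log m)/m$. Then $R\asymp\log m$, so $2R_0\le R\le n/4$, and
$$v_R\ge\frac12\sqrt{\frac{\log m}m},\qquad w_R\ge\sin\frac{\pi(R-R_0)}{n+1-2R_0}\ge\frac Rn. \tag{3.7}$$

*Response at the index $R$.* Put $S=\sum_{l=0}^{m-1}(B^{2l})_{RR}$ and $G=(I-B^2+m^{-1}I)^{-1}$. Since $|T|-dI=|T|(I-|B|)\le C(I-B^2)$, inequality (3.4) gives
$$x_R^2\le CR\,\langle G^{-1}x,x\rangle\qquad\text{for all }x.$$
Taking $x=Ge_R$, we find $G_{RR}\le CR$. For $0\le\xi\le1$ we have $(1-\xi+m^{-1})\sum_{l<m}\xi^l\le2$. Therefore
$$S\le2G_{RR}\le CR. \tag{3.8}$$

*The trajectory.* Let $\sigma=v_R/S$ and $x^0=v$. For $0\le j<m$, define
$$x^{2j+1}=B(x^{2j}-\sigma e_R),\qquad x^{2j+2}=Bx^{2j+1}.$$
Then $x^{2j}=v-\sigma\sum_{l=1}^jB^{2l}e_R$. As $(B^{2l})_{RR}\ge0$, we have $x_R^{2j}\ge v_R-\sigma(S-1)=\sigma$ for $j<m$. Subtracting $\sigma e_R$ thus multiplies one entry by a number in $[0,1]$, so the sequence is a trajectory. By (3.7) and (3.8),
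$$\|x^{2m}\|_1\ge|\langle x^{2m},w\rangle|=m\sigma w_R\ge c\,\frac{\sqrt{m\log m}}n\ge c\,(m\log m)^{1/6}.\qquad∎$$

## 4 Bounds for the growth factor: fixed corners

The corner value in Theorem 3.6 was tuned to $n$. We now hold $b$ and $\widetilde b$ fixed, and constants may depend on both. Since $\Lambda_k\le\sqrt n$, only large $n$ need be considered. In particular, $T$ is long.

### 4.1 Non-critical corners

**Theorem 4.1 (Boundedness).** *Let $|b|>2$ and $\widetilde b\ne\widetilde b_*$. Then $\Lambda_k\le C(b,\widetilde b)$ for all $k$ and all $n$ for which $\widetilde T_n$ is nonsingular.*

*Proof.* By Lemma 3.1 we may assume $\lambda_2<0$. Then $b-\widetilde b>1$ by (3.2), so Lemma 2.4 applies. If $\widetilde b>\widetilde b_*$, it gives $d\le|\lambda_2|\le(1-c)\nu$, and Lemma 2.3 finishes the proof.

Now let $\widetilde b<\widetilde b_*$, so that $|\lambda_1|,|\lambda_2|\ge d+c$. Put $F(x)=\mathcal E(x)+n^{-2}\|x\|^2$. We claim that
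$$\|\nabla x\|^2+x_1^2+x_n^2\le CF(x). \tag{4.1}$$
Split $x=y+z$ as in Lemma 3.3. Then $\|\nabla z\|^2\le CF(x)$ by (3.3) and (2.3). Let $P$ be the orthogonal projection onto $\operatorname{span}\{v',v\}$. The gap between $|\lambda_2|$ and $d$ gives $\|Px\|^2\le C\mathcal E(x)$. The bound $z_i^2\le\min\{i-1,n-i\}\|\nabla z\|^2$ and the decay in (3.1) give $\|Pz\|\le C\|\nabla z\|$. Hence $y=Px-Pz$ satisfies $\|y\|^2\le CF(x)$, and (4.1) follows.

Let $N$ be the largest power of two with $N\le n^2$. For a trajectory, put $M=\max_{0\le j\le N}\|x^j\|_1\ge1$ and $E_j=\|x^j\|^2$. We have $\|x\|^2\le\|x\|_1\|x\|_\infty$, and (4.1) gives
$$\|x\|_\infty^2\le x_1^2+2\|x\|\|\nabla x\|\le C\|x\|F(x)^{1/2}.$$
Together these give the Nash inequality $E_j^3\le CM^4F(x^j)$ for $j\le N$. By Lemma 2.2,
$$\sum_{a<j\le2a}F(x^j)\le CE_a,\qquad 2a\le N. \tag{4.2}$$
Thus $aE_{2a}^3\le CM^4E_a$. The numbers $\epsilon_a=\sqrt a\,E_a/M^2$ satisfy $\epsilon_1\le1$ and $\epsilon_{2a}^3\le C\epsilon_a$, so they are bounded along powers of two. Since $E_j$ does not increase,
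$$E_j\le CM^2j^{-1/2},\qquad 1\le j\le N. \tag{4.3}$$

Take $R=R_0$, so that $\Gamma_j^2\le CF(x^j)$ by (4.1). By (4.2) and (4.3), $\sum_{a<j\le2a}\Gamma_j\le CMa^{1/4}$. Summing over dyadic blocks gives $\sum_{j\le k}\Gamma_j\le CMk^{1/4}$ for $k\le N$. Lemma 3.4 with $X=\eta\sqrt k$ and $0<\eta\le1$ now yields
$$\|x^k\|_1\le CM\big(\sqrt\eta+\eta^{-1}k^{-1/4}\big)+C\eta^{-1},\qquad 1\le k\le N.$$
Choose $\eta$, and then $k_0$, so that the coefficient of $M$ is at most $1/2$ for $k\ge k_0$. Theorem 3.5 covers $k<k_0$. We obtain $M\le M/2+C$, so $M\le C$.

Finally, for $k>N$, (4.3) gives $\|x^k\|_1\le\sqrt{nE_N}\le C$. ∎

### 4.2 The critical corner

**Theorem 4.2 (Logarithmic growth).** *Let $|b|>2$ and $\widetilde b=\widetilde b_*$. Then*
$$c(b)\log(k+1)\le\sup_n\Lambda_k(\widetilde T_n)\le C(b)\log(k+1),\qquad k\ge1,$$
*where the supremum is over all $n$ for which $\widetilde T_n$ is nonsingular.*

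*Proof.* Put $g(\theta)=\nu/(b-2\cos\theta)$. This function decreases on $[0,\pi]$, and $e^{-C\theta^2}\le g(\theta)\le e^{-c\theta^2}$ there.

*Upper bound.* Take $R$ from (3.6). If $n<4R$, the bound $\Lambda_k\le\sqrt n$ suffices. Otherwise, since $b-\widetilde b_*>1/r$, Lemma 2.4 gives $d\le\nu+Cr^n\le\nu+C/k$. By (3.3),
$$\Gamma_j^2\le CR\big(\mathcal E(x^j)+k^{-1}\|x^j\|^2\big).$$
Lemma 2.2 then gives $\sum_{j\le k}\Gamma_j^2\le CR$.

Define weights $\psi^{(m)}=(\nu A_R^{-1})^m\mathbf 1$, whose entries lie in $[0,1]$. With $N=n+1-2R$ and $\theta_l=l\pi/N$, expansion in the sine basis gives
$$\psi^{(m)}_{R+1}=\frac4N\sum_{l<N,\ l\text{ odd}}\cos^2(\theta_l/2)\,g(\theta_l)^m\le\frac4\pi\int_0^\pi g^m\,d\theta\le\frac C{\sqrt m}.$$
Apply (3.5) at step $j$ with $\psi=\psi^{(k-j)}$. Since $A_R\psi^{(m)}=\nu\psi^{(m-1)}$ and $(d/\nu)^j\le C$ for $j\le k$, we obtain
$$\sum_{i\in I_R}|x_i^k|\le C+C\sum_{j=1}^k\frac{\Gamma_j}{\sqrt{k-j+1}}\le C\sqrt{R\log(k+1)}\le C\log(k+1).$$
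The other $2R$ entries contribute at most $\sqrt{2R}$.

*Passage to the half-line.* Let $T_\infty$ be the semi-infinite version of (1.1) on $\ell^2(\mathbb N)$. For the rest of the proof, put
$$t=\frac1{b-\widetilde b_*},\qquad v_i=t^{i-1},\qquad \varphi_i(\theta)=\sin((i-1)\theta)-t\sin(i\theta).$$
Then $T_\infty v=-\nu v$ and, entrywise, $T_\infty\varphi(\theta)=(b-2\cos\theta)\varphi(\theta)$.

The $(1,1)$ entry of $(T_\infty-\lambda I)^{-1}$ is $\zeta/(1-\zeta/t)$, where $\zeta+\zeta^{-1}=b-\lambda$ and $|\zeta|<1$. Stieltjes inversion recovers the spectral measure from this function; see [13]. It shows that the spectrum is $\{-\nu\}\cup[\nu,\nu+4]$, and that $B=\nu T_\infty^{-1}$ satisfies
$$(B^{2l})_{ij}=(1-t^2)v_iv_j+Q_l(i,j),\qquad Q_l(i,j)=\frac2\pi\int_0^\pi\frac{g^{2l}\varphi_i\varphi_j}{1-2t\cos\theta+t^2}\,d\theta. \tag{4.4}$$
Since $|\varphi_i(\theta)|\le2\min\{1,i\theta\}$,
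$$|Q_l(i,j)|\le C\min\{l^{-1/2},\ ij\,l^{-3/2}\}. \tag{4.5}$$

As $n\to\infty$ we have $d\to\nu$, and $\widetilde T_nx=T_\infty x$ eventually for each finitely supported $x$. The contractions $d\widetilde T_n^{-1}$, extended by zero, therefore converge strongly to $B$. By Fatou's lemma, every trajectory of $B$ satisfies $\|x^k\|_1\le\|x^0\|_1\sup_n\Lambda_k$. In particular, $B$ is bounded on $\ell^1$.

To measure the $1$-norm of a trajectory, we use the vectors
$$\Psi^{(l)}=\frac1\pi\int_0^\pi g(\theta)^l\varphi(\theta)\cot(\theta/2)\,d\theta.$$
Here $\Psi^{(0)}=(-t,1-t,1-t,\dots)$, so $\|\Psi^{(0)}\|_\infty\le1$ and $\langle v,\Psi^{(0)}\rangle=0$. Each $\Psi^{(l)}$ is bounded, because $(g^l-1)\cot(\theta/2)$ is bounded. Since $T_\infty\Psi^{(l)}=\nu\Psi^{(l-1)}$, it follows that $\langle B^le_R,\Psi^{(0)}\rangle=\Psi^{(l)}_R$. The inequality $\varphi_R(\theta)\ge((1-t)R-1)\theta-R^3\theta^3$ gives, for large $R$,
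$$\Psi_R^{(l)}\ge cRl^{-1/2}-CR^3l^{-3/2}. \tag{4.6}$$

*Lower bound.* As before, it suffices to take $k=2m$ large. For each integer $a\in[\sqrt m,m]$, let $R_a$ be the largest index with $v_{R_a}\ge a^{-1/2}$. Then $v_{R_a}\le Ca^{-1/2}$ and $R_a\asymp\log m$. Put
$$\sigma_a=\frac{\epsilon}{\sqrt a\,\log m},$$
where $\epsilon>0$ is a small constant.

Start from $x^0=v$ and apply $B$ repeatedly, subtracting $\sigma_ae_{R_a}$ at time $2(m-a)$. Just before this subtraction, the vector is $v-\sum_{a'>a}\sigma_{a'}B^{2(a'-a)}e_{R_{a'}}$. By (4.4) and (4.5), its entry at $R_a$ is at least
$$v_{R_a}\Big(1-\sum_{a'}\sigma_{a'}v_{R_{a'}}\Big)-C\sigma_a\sum_{l\ge1}\min\{l^{-1/2},(\log m)^2l^{-3/2}\}\ge\frac{1-C\epsilon}{\sqrt a}.$$
For small $\epsilon$ this exceeds $\sigma_a$, so the sequence is a trajectory. By (4.6),
$$\|x^{2m}\|_1\ge|\langle x^{2m},\Psi^{(0)}\rangle|=\sum_a\sigma_a\Psi^{(2a)}_{R_a}\ge c\sum_{\sqrt m\le a\le m}\frac1a\ge c\log m.\qquad∎$$

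## 5 Application to the fixed-point iteration

It remains to show that one scalar nonlinearity can produce all the diagonal factors in (1.3).

**Theorem 5.1.** *Let $\widetilde T_n$ be nonsingular, and let $f:\mathbb R\to\mathbb R$ have Lipschitz constant at most $L_c$. Then*
$$\|\Phi^k(u)-\Phi^k(u')\|_\infty\le\Lambda_k\varrho_2^k\,\|u-u'\|_\infty\qquad\text{for all }u,u'.$$
*For each $\widetilde T_n$ and $k$, there is such an $f$ for which the constant cannot be lowered.*

*Proof.* After rescaling $f$, we may assume that $\Phi=Bf$ and $L_c=1$. Since $f(u)-f(u')=D(u-u')$ with $D$ as in (1.3), the inequality follows.

For sharpness, let $D_1,\dots,D_k$ attain the maximum in (1.3), and put $u^j=(B/2)^ju^0$. The linear functionals $u^0\mapsto u_i^j$ are pairwise different, because $B$ is invertible and $\|B/2\|<1$. We can therefore choose $u^0$ so that the $nk$ numbers $u_i^j$ with $0\le j<k$ are distinct.

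Define $f$ on a short interval around each $u_i^j$ as the affine function with value $u_i^j/2$ and slope $(D_{j+1})_{ii}$. Join these pieces linearly and extend by constants. If the intervals are short enough, the joining slopes are close to $1/2$, so $f$ has Lipschitz constant at most $1$. Then $\Phi(u^j)=u^{j+1}$, and the Jacobian of $\Phi^k$ at $u^0$ is $BD_k\cdots BD_1$. ∎

The lower bounds in Theorems 3.6 and 4.2 use only diagonal entries in $[0,1]$. They therefore hold even when $f$ is required to be nondecreasing.

If $\varrho_2<1$, then $\Phi$ has a unique fixed point $u^*$. Theorems 3.5 and 5.1 give, for $k\ge1$,
$$\|\Phi^k(u)-u^*\|_\infty\le C\,(k\log(k+1))^{1/6}\varrho_2^k\,\|u-u^*\|_\infty,$$
with an absolute constant $C$.

As an example, take $b=3$, $\widetilde b=\widetilde b_*=1-\sqrt3$ and $h^2L_c=0.9$. The first column of $T_\infty^{-1}$ has entries $r^{i-1}/(\widetilde b-r)$, and its $1$-norm exceeds $1.45$. Thus $\varrho_\infty>1.3$ for large $n$, and the test $\varrho_\infty<1$ fails even with the exact value of $\|\widetilde T_n^{-1}\|_\infty$. On the other hand, $\varrho_2\to0.9$. By Theorem 4.2, the error after $k$ steps is at most $C\log(k+1)\,0.91^k$ times the initial error, for all large $n$.

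## 6 Conclusion

For the matrices (1.1), the Euclidean contraction factor also governs the fixed-point iteration in the maximum norm, up to a growth factor that can be bounded independently of the dimension. This factor is bounded for fixed non-critical corners and has worst-case order $\log k$ at the critical corner (1.4). Its worst-case order is $(k\log k)^{1/6}$ when the corner may depend on the dimension. We have not optimized the constants. Matrices with two different corner entries, and wider bands, are not covered here.

## Appendix A Proof of Lemma 2.1

Since $\|x^j\|$ does not increase, it suffices to prove
$$\|B\|_{1\to2}=\|B\|_{2\to\infty}\le C\ell^{-1/2},\qquad \|B\|_{1\to\infty}\le C\ell^{-1}. \tag{A.1}$$
All three norms are at most $1$, so we may assume $\ell>20$. Then $n\ge\ell$ and $0\le b\le2+\ell^{-2}$.

Let $p=\lfloor\ell/5\rfloor$. Define $U_0=0$, $U_1=1$, $U_{a+1}=bU_a-U_{a-1}$, and $c_a=U_{a+1}-U_{a-1}$. We claim that
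$$|c_a|\le C,\qquad d\,|U_a|\le C/\ell,\qquad 1\le a\le p. \tag{A.2}$$

If $b=2\cosh\theta>2$, then $0<\theta\le1/\ell$. Hence $c_a=2\cosh a\theta\le C$ and $U_a=\sinh a\theta/\sinh\theta\le C\ell$. By (2.2), $d\le\lambda_3\le C/\ell^2$, which gives (A.2).

If $b=2\cos\theta$ with $0\le\theta\le\pi/2$, then $\ell=n$, $|c_a|\le2$ and $|U_a|\le C/(\theta+n^{-1})$. Taking $m=\max\{1,\lfloor(n-1)\theta/\pi\rfloor\}$ in (2.2) gives $d\le|\lambda_{m+2}|\le C(\theta+n^{-1})/n$. So (A.2) holds again.

For $i\le(n+1)/2$ and $1\le a\le p$, we have $i+2a\le n$. The recurrence gives the identity
$$x_i=c_ax_{i+a}-x_{i+2a}-\sum_{|l|<a}U_{a-|l|}(Tx)_{i+a+l},$$
which uses only interior rows of $T$. Put $x=By$ and average over $a$, treating the other half of the indices by reflection. By (A.2) and the Cauchy–Schwarz inequality,
$$\|By\|_\infty\le\frac C{\sqrt\ell}\|By\|+\frac C\ell\min\{\sqrt\ell\,\|y\|,\ \|y\|_1\}.$$
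The first term in the minimum bounds $\|B\|_{2\to\infty}$, and hence $\|B\|_{1\to2}$ by duality. The second term then bounds $\|B\|_{1\to\infty}$. ∎

## Appendix B Proof of Lemma 3.1

By Lemmas 2.1 and 2.3, we may assume that $T$ is long and $k\ge2$.

*Case 1: $\lambda_1<0<\lambda_2$.* The first eigenvector $v'$ is given by (3.1). Let $\chi_i=1-2(i-1)/(n-1)$, and let $\chi v'$ be the entrywise product. It is orthogonal to $v'$, and
$$\langle(T-\lambda_1I)\chi v',\chi v'\rangle=\sum_{i<n}v'_iv'_{i+1}(\chi_{i+1}-\chi_i)^2\le\frac{4\|v'\|^2}{(n-1)^2}.$$
The entry $v'_i$ increases with $|\chi_i|$, and the mean of $\chi_i^2$ is at least $1/3$. Chebyshev's sum inequality gives $\|\chi v'\|^2\ge\|v'\|^2/3$. Thus $2d\le\lambda_2-\lambda_1\le12/(n-1)^2\le\nu$, and Lemma 2.3 applies.

In the remaining cases $T$ is positive definite, and hence a Stieltjes matrix. So $B\ge0$ entrywise, $d=\lambda_1$, and $\Lambda_k=\|B^k\mathbf 1\|_\infty=\|B^k\|_1$.

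*Case 2: $\lambda_1>0$ and $\kappa\le0$.* Here $T\mathbf 1\ge\nu\mathbf 1$, so $\Lambda_k\le(d/\nu)^k$. This is at most $4$ if $\nu\ge d(1-1/k)$.

Otherwise, $T'=T-d(1-1/k)I$ has the form (1.1), with interior diagonal entry in $(0,2)$ and smallest eigenvalue $d/k$. Let $B'=(d/k)(T')^{-1}$. Bernoulli's inequality gives $(d/\lambda)^k\le(1+k(\lambda/d-1))^{-1}$ for $\lambda\ge d$. Hence $\|B^ke_i\|\le\|B'e_i\|\le C/\sqrt n$, by (A.1) applied to $T'$. It follows that $\|B^k\|_1\le C$.

*Case 3: $\lambda_1>0$ and $\kappa>0$.* Taking $x=\mathbf 1$ in (2.1) gives $d<\nu$. Let $u^k=B^k\mathbf 1$, a symmetric nonnegative vector. If its maximum is attained at an interior index $i$, then $\nu u_i^k\le(Tu^k)_i=du_i^{k-1}$. Therefore
$$\|u^k\|_\infty\le\max\{u_1^k,\|u^{k-1}\|_\infty\},$$
and it suffices to bound $u_1^k$ uniformly in $k$.

With orthonormal eigenvectors $p^{(m)}$, we have
$$u_1^k=\sum_m(d/\lambda_m)^k\,p_1^{(m)}\langle p^{(m)},\mathbf 1\rangle.$$
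Skew-symmetric eigenvectors contribute nothing. For symmetric ones, the identity $T\mathbf 1=\nu\mathbf 1-\kappa(e_1+e_n)$ gives $(\lambda_m-\nu)\langle p^{(m)},\mathbf 1\rangle=-2\kappa p_1^{(m)}$. Since $\lambda_m>\nu$ for $m\ge3$, all terms with $m\ge3$ are nonpositive. Thus
$$u_1^k\le\big\|p^{(1)}(p^{(1)})^T\big\|_\infty=\lim_{\epsilon\downarrow0}\big\|\epsilon\,(T-(d-\epsilon)I)^{-1}\big\|_\infty.$$
The last norm equals $\Lambda_1(T-(d-\epsilon)I)$, which is at most $C$ by Lemma 2.3. ∎
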